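# Convergence Analysis of the Difference-of-Convex Algorithm with a Tame Objective and Nonsmooth, Non-tame Components

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Difference-of-Convex algorithm for $f=g-h$ when the components need be neither differentiable nor tame. We assume that their moduli of strong convexity have a positive sum and that the iterates $x^k$ have a cluster point in the interior of $\operatorname{dom}h$. First, let $f$ be definable on a ball around that point in a polynomially bounded o-minimal structure; a subanalytic $f$ qualifies. We prove that the sequence has finite length, and converges at a polynomial rate, whenever $\operatorname{diam}\partial h(x^k)=O(k^{-1+\kappa})$. Here $\kappa>0$ depends only on $f$ and the ball. No single positive $\kappa$ works for all polynomials. With a subgradient rule that is always available, the conclusion holds for subdifferentials of any size. Second, in an arbitrary o-minimal structure, we prove finite length when $g$ and $h$ are locally definable up to a common term whose gradient is Hölder continuous with any exponent.

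**Keywords** DC programming · DC algorithm · Subanalyticity · O-minimal structure · Lipschitz selection · Convergence rate

**Mathematics Subject Classification** 90C26 · 90C30 · 49J52 · 03C64

## 1 Introduction

The Difference-of-Convex algorithm (DCA) minimizes a difference $f=g-h$ of convex functions by linearizing $h$ at each step [2]. Every decomposition of $f$ gives a different algorithm, so one would like convergence theorems that ask as little as possible of the decomposition.

Le Thi, Huynh and Pham Dinh [1, Theorem 3.4] proved that bounded DCA sequences converge under three hypotheses: $f$ is subanalytic and continuous on its closed domain, the moduli of strong convexity of $g$ and $h$ have a positive sum, and one component has a locally Lipschitz gradient near the critical points. Only $f$ has to be subanalytic. Their proof uses the Łojasiewicz subgradient inequality [3] within the descent scheme of [4]; see [7] for a Kurdyka–Łojasiewicz version.

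Later work allows nonsmooth components but asks more of their structure. Liu, Pong and Takeda [5] and Banert and Boţ [6] treat proximal variants through a potential containing $h^*$. That approach covers definable $g$ and $h$. In [8], $h$ is a finite maximum of $C^{1,1}$ functions. For the related Bregman methods, the kernel has a locally Lipschitz gradient in [9], and is separable with a subanalytic reciprocal second derivative in [10]. With an $\alpha$-Hölder gradient, the usual descent argument works only when the Łojasiewicz exponent is smaller than $\alpha$.

Our purpose is to treat components that are nonsmooth and non-tame at the same time. We keep the strong convexity hypothesis and assume a cluster point in $\operatorname{int}\operatorname{dom}h$.

- Let $f$ be locally definable in a polynomially bounded structure. Theorem 3.1 replaces smoothness by a bound on a *defect* of the chosen subgradients, and the defects need not be summable. It yields finite length and polynomial rates when the subdifferentials $\partial h(x^k)$ have diameter $k^{-1+o(1)}$. It yields the same for every decomposition if the subgradients follow a suitable rule, and for every choice of subgradients if a component is differentiable on finitely many definable pieces (Corollary 3.1).
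- The exponent $-1$ is sharp, already for polynomials in two variables (Theorem 4.1).
- In any o-minimal structure, the sequence has finite length if $g-q$ and $h-q$ are locally definable for some $q$ with Hölder gradient (Theorem 3.2). No relation between exponents is required.

The smooth setting of [1] and the setting of definable components are both special cases of Theorem 3.2. To our knowledge, none of these results follows from the works cited above.

We do not use a gradient inequality. Instead we differentiate along definable curves, as Kurdyka does in proving that inequality [12], and glue the resulting velocities by the selection theorem of Fefferman and Shvartsman [14]. We also use Lipschitz stratifications with quasiconvex pieces, which Lai and Song [13] applied to the subgradient method.

Section 2 collects these tools, and Section 3 contains the convergence theorems. Section 4 gives an application and the counterexample.

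## 2 Preliminaries

Let $X=\mathbb R^n$, with Euclidean norm $|\cdot|$ and closed unit ball $B$, and put $N=2^n$. We write $\partial^F$ and $\partial$ for the Fréchet and limiting subdifferentials [21], and $\Gamma_0(X)$ for the proper lower semicontinuous (lsc) convex functions.

"Definable" refers to a fixed o-minimal structure on the real field. We use the following standard facts [15]. Sets given by first-order formulas in definable data are definable. Definable choice and $C^1$ cell decomposition hold. A definable function of $t>0$ is $C^1$ and monotone near $0$. A definable property that holds for arbitrarily small $t>0$ holds for all small $t>0$.

In a *polynomially bounded* structure, a definable function tending to $0$ with $t$ is $O(t^\varepsilon)$ for some $\varepsilon>0$. An example is $\mathbb R_{\rm an}$, which contains all bounded subanalytic sets.

An lsc function $F$ is *definable on* a closed ball $U$ if its restriction to $\{x\in U:F(x)\le c\}$ is definable for each $c$. An lsc subanalytic function is thus definable on every closed ball, in $\mathbb R_{\rm an}$.

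**Theorem 2.1** ([16] for $\mathbb R_{\rm an}$, [17] in general) *Let the structure be polynomially bounded. Let $K\subset\mathbb R^m$ be compact and definable, with $0\in K$, and let finitely many definable subsets of $K$ be given. There are a constant $C$ and a finite partition of $K$ into definable $C^1$ manifolds (strata) with the following properties.*

*The given subsets and $\{0\}$ are unions of strata. Let $u$ be a unit vector tangent at $\zeta$ to a stratum, and let $K'$ be the union of the strata of smaller dimension. Then some field $W:K\to\mathbb R^m$, everywhere tangent to the strata, satisfies $W(\zeta)=u$ and is $C/\operatorname{dist}(\zeta,K')$-Lipschitz.*

This is the extension property of Lipschitz stratifications, applied to the field equal to $0$ on $K'$ and to $u$ at $\zeta$. It is invariant under dilations of $K$.

**Theorem 2.2** ([18, 19]) *A bounded definable set is a finite union of definable quasiconvex sets. In each of them, any two points $\pi,\pi'$ are joined within the set by an arc of length at most $C|\pi-\pi'|$.*

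**Theorem 2.3** ([14, Theorem 1.2]) *Let $F$ assign a nonempty compact convex subset of an $n$-dimensional normed space to each point of a pseudometric space. If the restriction of $F$ to every set of at most $N$ points has a $\lambda$-Lipschitz selection, then $F$ has a $\gamma\lambda$-Lipschitz selection, where $\gamma$ depends only on $n$.*

Below, "integrable" means integrable near $0$, and a dot denotes a derivative. Part (ii) of the next lemma is a variant of a result in [23].

**Lemma 2.1** (i) *If $b(t)$ is bounded and definable, and $\eta(t)>0$ is definable and not integrable, then $\dot b=o(\eta)$ as $t\downarrow0$. In particular $t\dot b\to0$.*

(ii) *Let $(K_t)$ be a definable family of nonempty subsets of a closed ball $Z$. There is a continuous increasing $\chi$, with $\chi(0)=0$, such that for small $t,t'>0$ each point of $K_t$ lies within $|\chi(t)-\chi(t')|$ of a point of $K_{t'}$.*

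*Proof* (i) The components of $b$ are monotone near $0$, so $\dot b$ is integrable. The ratio $|\dot b|/\eta$ has a limit, and a nonzero limit would make $\eta$ integrable.

(ii) Put $D(\zeta,t)=\operatorname{dist}(\zeta,K_t)$ and
$$\lambda(t)=\sup_{\zeta\in Z}\ \limsup_{t'\to t}\frac{|D(\zeta,t')-D(\zeta,t)|}{|t'-t|}.$$
Suppose $\lambda$ is not integrable. Then neither is $\eta=\min(\lambda/2,1/t)$. Choose a definable $\zeta(t)$ at which the upper limit exceeds $\eta(t)$. Since $D$ is 1-Lipschitz in $\zeta$, that upper limit is at most $|\frac d{dt}D(\zeta(t),t)|+|\dot\zeta|$, which is $o(\eta)$ by (i). This is a contradiction. So $\lambda$ is integrable, and $\chi(t)=\int_0^t(\lambda+1)$ works. □

## 3 Convergence Analysis of DCA

### DCA Scheme and Its Basic Properties

Let $g,h\in\Gamma_0(X)$ and $f=g-h$. DCA chooses $y^k\in\partial h(x^k)$ and lets $x^{k+1}$ minimize $g-\langle y^k,\cdot\rangle$. Thus
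$$y^k\in\partial h(x^k)\cap\partial g(x^{k+1}),\qquad k\ge0 .$$
A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$. Throughout this section we assume:

**(A)** The functions $g-\frac{\rho_1}2|\cdot|^2$ and $h-\frac{\rho_2}2|\cdot|^2$ are convex, with $\rho_1,\rho_2\ge0$ and $\rho=\rho_1+\rho_2>0$. The sequence $\{x^k\}$ has a cluster point $\bar x\in\operatorname{int}\operatorname{dom}h$.

Let $U\subset\operatorname{int}\operatorname{dom}h$ be a closed ball with center $\bar x$ and radius at most $1/2$. On $U$ the function $f$ is lsc and $\partial h$ is bounded. In proofs we take $\bar x=0$. Put
$$\varphi=f-f(\bar x),\qquad \varphi_k=\varphi(x^k),\qquad v^k=y^{k-1}-y^k .$$

**Lemma 3.1** (i) *The point $\bar x$ is critical, $\varphi_k\downarrow0$, and*
$$\varphi_k-\varphi_{k+1}\ge\tfrac\rho2|x^{k+1}-x^k|^2,\qquad k\ge1. \tag{1}$$

(ii) *For $1\le l\le m$, $l'\in\{l-1,l\}$ and $m'\in\{m,m+1\}$,*
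$$\sum_{k=l}^m\langle x^k-x^{l'},v^k\rangle\le0\le\sum_{k=l}^m\langle x^k-x^{m'},v^k\rangle .$$

*Proof* (i) Adding the strong subgradient inequalities for $g$ and $h$ gives the decrease in (1). Since $f$ is bounded below on $U$, the values $f(x^k)$ converge and the steps tend to $0$. Along a subsequence, $x^k$ and $x^{k-1}$ tend to $\bar x$ and $y^{k-1}$ converges. Its limit lies in $\partial g(\bar x)\cap\partial h(\bar x)$. Lower semicontinuity and $g(x^k)\le g(\bar x)+\langle y^{k-1},x^k-\bar x\rangle$ give $f(x^k)\to f(\bar x)$.

(ii) This is cyclic monotonicity. Since $x^k\in\partial g^*(y^{k-1})\cap\partial h^*(y^k)$,
$$g^*(y^{k-1})-g^*(y^k)\le\langle x^k,v^k\rangle\le h^*(y^{k-1})-h^*(y^k).$$
Sum the right inequality over $l'<k\le m$ and use $h^*(y^{l'})-h^*(y^m)\le\langle x^{l'},y^{l'}-y^m\rangle$. Sum the left one over $l\le k<m'$ and use $g^*(y^{l-1})-g^*(y^{m'-1})\ge\langle x^{m'},y^{l-1}-y^{m'-1}\rangle$. □

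If some $\varphi_k$ vanishes, $\{x^k\}$ is eventually constant. In the convergence proofs we therefore assume $\varphi_k>0$ for all $k$.

### Convergence with Nonsmooth Components

Suppose $f$ is definable on $U$, and let $D=\{x\in U:\varphi(x)\le1\}$. A *stratification of $f$* is a finite partition $\mathcal S$ of $D$ into definable $C^1$ manifolds on each of which $f$ is $C^1$. If $x^k\in S\cap\operatorname{int}U$ with $S\in\mathcal S$, the *defect* at step $k\ge1$ is
$$d_k=\big|P_{T_{x^k}S}\,v^k-\nabla_Sf(x^k)\big| .$$
Here $P$ denotes orthogonal projection and $\nabla_S$ the gradient along $S$. For the other $k$, put $d_k=0$.

**Theorem 3.1** *Assume* (A). *Let $f$ be definable on $U$ in a polynomially bounded structure, and let $\mathcal S$ be a stratification of $f$. There is $\kappa\in\,]0,1[$, depending only on $f$, $U$ and $\mathcal S$, with the following property. If, for some constant $C_d$,*
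$$\sum_{k=a}^{a+T-1}d_k\le C_dT^\kappa\qquad\text{for all }a,T\ge1, \tag{2}$$
*then $\sum_k|x^{k+1}-x^k|<\infty$, the sequence converges to the critical point $\bar x$, and*
$$f(x^k)-f(\bar x)=O(k^{-1-\kappa}),\qquad |x^k-\bar x|=O(k^{-\kappa/2}).$$

Condition (2) holds if $\sum d_k<\infty$ or if $d_k=O(k^{-1+\kappa})$.

**Corollary 3.1** *Assume* (A), *and let $f$ be definable on $U$ in a polynomially bounded structure. There is $\kappa>0$, depending only on $f$ and $U$, such that the conclusions of Theorem 3.1 hold in each of the following cases.*

(a) *The numbers $\operatorname{diam}\partial h(x^k)$, for $x^k\in U$, are summable or are $O(k^{-1+\kappa})$.*

(b) *Whenever $k\ge1$ and $x^k\in\operatorname{int}U$, the subgradient $y^k\in\partial h(x^k)$ is chosen so that*
$$y^{k-1}-y^k\in\partial f(x^k). \tag{3}$$
*Such a choice is always possible. In this case one also has $0\in\operatorname{conv}\partial f(\bar x)$.*

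*They also hold, with $\kappa$ depending in addition on the sets $E_i$, in the following case.*

(c) *Finitely many definable sets $E_i$ cover $U\cap\operatorname{dom}g$, and for each $i$ the restriction of $g$ or of $h$ to $E_i$ has a first-order expansion at every point of $E_i$. The subgradients are arbitrary.*

*Proof* By the projection formula [20], $f$ has a stratification such that each limiting subgradient at a point $x\in S\cap\operatorname{int}U$ with $\varphi(x)<1$ projects onto $\nabla_Sf(x)$. For it, $d_k\le\operatorname{dist}(v^k,\partial f(x^k))$ for large $k$.

Since $h$ is locally Lipschitz on $U$, the sum rule [21] gives $y^{k-1}\in\partial g(x^k)\subset\partial f(x^k)+\partial h(x^k)$. Hence (3) can be satisfied, and for any choice of $y^k$ we have $d_k\le\operatorname{diam}\partial h(x^k)$ for large $k$. This gives (2) in cases (a) and (b).

In case (b), $\{v^k\}$ is bounded and its cluster points lie in $\partial f(\bar x)$. Its Cesàro means tend to $0$ because $\{y^k\}$ is bounded. Thus $0\in\operatorname{conv}\partial f(\bar x)$.

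In case (c), take a stratification in which each $S$ lies in some $E_i$. Since $f|_S$ is $C^1$, both $g|_S$ and $h|_S$ are differentiable. All subgradients of $g$ and $h$ project onto the respective gradients along $S$, so $d_k=0$. □

**Remark 3.1** The proof of Theorem 3.1 bounds the number $T$ of iterations with $r\le\varphi_k\le2r$. We find small vectors $w^k$ with $\langle w^k,v^k\rangle\ge r/2$, up to the defect. Locally, they are close to the values of a dilation $x\mapsto\xi+e(x-z)$, and Lemma 3.1(ii) controls the sum of a dilation against the $v^k$. The outcome is $rT\le r^\kappa$, which by (1) makes the lengths of these groups of steps summable over dyadic $r$.

In the next three subsections, the structure is polynomially bounded and $\mathcal S$ is fixed.

### Velocities That Are Nearly Dilations

Fix $r\in\,]0,1/2[$ and $\eta>0$. A *mark* is a quadruple $\mathfrak m=(z,\ell,\xi,e)\in U\times[r,1]\times X\times[0,1]$. Its *field* is
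$$A_{\mathfrak m}(x)=\xi+e(x-z).$$

The mark *has order $0$* if, for every $S\in\mathcal S$ and $x\in S$ with $r\le\varphi(x)\le2r$ and $|x-z|\le\ell$, there is $w\in T_xS$ with
$$\langle\nabla_Sf(x),w\rangle\ge r/2,\qquad |w|\le\eta,\qquad |w-A_{\mathfrak m}(x)|\le\eta\ell. \tag{4}$$

It *has order $i+1$* if it has order $i$ and the following holds. Any $N$ pairs $(z_\alpha,\ell_\alpha)\in U\times[r,\ell]$ with $|z_\alpha-z|\le\ell$ can be completed to marks $(z_\alpha,\ell_\alpha,\xi_\alpha,e_\alpha)$ of order $i$ such that, for all $\alpha,\beta$,
$$|\xi_\alpha-A_{\mathfrak m}(z_\alpha)|\le\eta\ell,\qquad e_\alpha=e\ \text{ if }\ \ell_\alpha\ge\eta\ell, \tag{5}$$
$$\operatorname{dist}\big(\xi_\alpha-\xi_\beta,\ [0,1](z_\alpha-z_\beta)\big)\le\eta\,(|z_\alpha-z_\beta|+r). \tag{6}$$

Having order $i$ is a definable condition on $(r,\eta,\mathfrak m)$, and it becomes weaker as $\eta$ increases.

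**Lemma 3.2** *For each $i$ there is $\varepsilon\in\,]0,1[$ such that, for all small $r$ and $\eta=r^\varepsilon$, the mark $\mathfrak m_0=(0,1,0,0)$ has order $i$.*

*Proof* Let $\ell(r)$ be definable with $r\le\ell\le2$. The limit $e(\ell)=\lim_{r\downarrow0}r\dot\ell/\ell$ exists. By l'Hôpital's rule it equals $\lim\log\ell/\log r\in[0,1]$. Lemma 2.1(i), applied to $w/\ell$, gives
$$r\dot w=e(\ell)\,w+o(\ell)\qquad\text{for every definable } w(r)=O(\ell). \tag{7}$$

Fix $\eta>0$. We claim that, for definable $z(r)\in U$ and $\ell(r)\in[r,1]$, the *canonical mark* $(z,\ell,r\dot z,e(\ell))$ has order $i$ for small $r$. We argue by induction on $i$.

If order $0$ fails, we can choose a definable witness $x(r)$, lying in one $S$ for small $r$. The vector $w=r\dot x$ is tangent to $S$ and tends to $0$. By (7) with $\ell$ replaced by $r$, we have $\langle\nabla_Sf(x),w\rangle=\varphi(x)+o(r)$. By (7) for $x-z$, we have $w-A_{\mathfrak m}(x)=o(\ell)$. So (4) holds for small $r$, a contradiction.

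If order $i+1$ fails, choose definable witnesses $(z_\alpha,\ell_\alpha)$ and give them their canonical marks, which have order $i$. Formula (7) for $z_\alpha-z$ gives the inequality in (5). If $\eta\ell\le\ell_\alpha\le\ell$, then $e(\ell_\alpha)=e(\ell)$. Formula (7) for $z_\alpha-z_\beta$, with $\ell$ replaced by $|z_\alpha-z_\beta|+r$, gives (6). This contradiction proves the claim.

The mark $\mathfrak m_0$ is canonical. Hence the infimum of the $\eta$ for which it has order $i$ tends to $0$ with $r$. This infimum is definable, so it is smaller than some $r^\varepsilon$ for small $r$. □

### Tangential Oscillation of the Dual Sequence

For $S\in\mathcal S$, let
$$\Gamma(S)=\{\varphi(x)(x,1):x\in S,\ \varphi(x)>0\}\subset\mathbb R^{n+1}.$$
This is a $C^1$ manifold, and $\Pi(w,\tau)=w/\tau$ inverts its parametrization. Let $K$ be the closure of $\{0\}\cup\bigcup_S\Gamma(S)$. Apply Theorem 2.1 to $K$ and the sets $\Gamma(S)$, and split each stratum by Theorem 2.2. List the nonempty pieces as $M_1,\dots,M_p$, in order of nondecreasing dimension of their strata.

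Take $\varepsilon$ from Lemma 3.2 for the order $2p+1$. It depends only on $f,U,\mathcal S$. Put
$$\eta=r^\varepsilon,\qquad\mu=\eta^{1/3},\qquad\omega=\mu\log(1/r).$$
From now on $r$ is small. The constants $C$ and the required smallness of $r$ may depend on $f,U,\mathcal S,\rho$ and a bound for $\partial h(U)$.

An *$r$-segment* is a set of $T=b-a+1$ indices $1\le a\le k\le b$ such that $x^{a-1},\dots,x^b\in\operatorname{int}U$ and $\tau_k:=\varphi_k/r\in[1,2]$. Given one, define *nodes* by $t_a=0$ and
$$t_k-t_{k-1}=r+2|x^k-x^{k-1}|+2(\tau_{k-1}-\tau_k)+d_{k-1}+d_k. \tag{8}$$
Let $x(t)$ and $\tau(t)$ interpolate $x^k$ and $\tau_k$ affinely between nodes, and be constant outside $[t_a,t_b]$. Put
$$Z(t)=\tau(t)\,(x(t),1),\qquad s_j(t)=\operatorname{dist}(Z(t),r^{-1}M_j).$$
The functions $x$, $Z$ and $s_j$ are 1-Lipschitz, and at each node some $s_j$ vanishes.

Unless stated otherwise, intervals have the form $I=[t,t'[$. Put $V(I)=\sum_{t_k\in I}v^k$. This sum telescopes, so $|V(I)|\le C$. Convex combinations of the inequalities in Lemma 3.1(ii) give
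$$\langle x(t')-x(t),V(I)\rangle\le\sum_{t_k\in I}\langle x^k-x(t),v^k\rangle\le0. \tag{9}$$

Let $r\le\ell\le\mu$ and $0\le j\le p$. Call $I$ a *$(j,\ell)$-interval* if
$$|I|\le\ell,\qquad\sum_{t_k\in I}d_k\le\mu,\qquad s_i\ge\ell/\mu\ \text{ on } I\ \text{ for } 1\le i\le j .$$

**Lemma 3.3** *Let $I$ be a $(j-1,\ell)$-interval, and let $t,t'\in\bar I$ satisfy $s_j(t),s_j(t')\le\ell$. For every interval $J\subset I$,*
$$|\langle x(t)-x(t'),V(J)\rangle|\le C\big(s_j(t)+s_j(t')+\mu|t-t'|\big).$$

*Proof* Let $0<\iota\le\ell$. Choose $\pi,\pi'\in r^{-1}M_j$ within $s_j(t)+\iota$ of $Z(t)$ and within $s_j(t')+\iota$ of $Z(t')$, respectively. It suffices to show
$$|\langle\Pi(\pi)-\Pi(\pi'),V(J)\rangle|\le C\mu|\pi-\pi'|. \tag{10}$$
Indeed, $x=\Pi\circ Z$, and $\Pi$ has bounded first and second derivatives near the range of $Z$, so the lemma follows as $\iota\downarrow0$.

Suppose $\pi\ne\pi'$. Join them in $r^{-1}M_j$ by an arc of length at most $C|\pi-\pi'|\le C\ell$. Let $\zeta$ be a point of the arc, and $u$ a unit vector tangent at $\zeta$ to its stratum. The strata of smaller dimension are covered by $M_1,\dots,M_{j-1}$. After dilation by $r^{-1}$, their distance to $\zeta$ is at least $\ell/\mu-C\ell\ge\ell/(2\mu)$. Theorem 2.1 therefore gives a tangent field $W$ on $r^{-1}K$ with $W(\zeta)=u$ and Lipschitz constant $C\mu/\ell$.

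Put $w=D\Pi(\zeta)u$ and, for $t_k\in I$, put $w^k=D\Pi(Z(t_k))W(Z(t_k))$. Then $|w^k-w|\le C\mu$, and the total variation of these $w^k$ is at most $C\mu$. Summation by parts gives
$$\Big|\sum_{t_k\in J}\langle w-w^k,v^k\rangle\Big|\le C\mu .$$

If $x^k\in S$, then $W(Z(t_k))$ is tangent to $r^{-1}\Gamma(S)$. Hence $w^k\in T_{x^k}S$, and $\langle\nabla_Sf(x^k),w^k\rangle$ is $r$ times the last coordinate of $W(Z(t_k))$. It follows that $|\langle w^k,v^k\rangle|\le C(r+d_k)$.

The interval $I$ contains at most $1+\ell/r$ nodes, so $|\langle w,V(J)\rangle|\le C\mu$. Integrating along the arc gives (10). □

### The Number of Iterations between Two Levels

For a mark $\mathfrak m$, define the additive interval function
$$\Delta(I,\mathfrak m)=\sum_{t_k\in I}\Big(\frac r2-\eta d_k-\langle A_{\mathfrak m}(x^k),v^k\rangle\Big).$$
Say that $\mathfrak m=(z,\ell,\xi,e)$ *covers* $I$ if $|I|\le\ell$ and $|x(t)-z|\le\ell$ on $I$.

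**Lemma 3.4** *Let $0\le j\le p$. If a mark $\mathfrak m=(z,\ell,\xi,e)$ of order $2(p-j)$ covers a $(j,\ell)$-interval $I$, then $\Delta(I,\mathfrak m)\le C\omega\ell$.*

*Proof* A $(p,\ell)$-interval contains no node, so the statement holds for $j=p$. Assume it for some $j\ge1$, and put $o=2(p-j)$. Let $\mathfrak m$ have order $o+2$ and cover a nonempty $(j-1,\ell)$-interval $I$. Put $s=s_j+r$.

*Step 1: intervals on which $s$ is not too small.* Let $\mathfrak m'$ be a mark of order $o+1$ and radius $\ell'\le\ell$ that covers an interval $Q\subset I$. We show that
$$s\ge\mu\ell'/2\ \text{ on } Q\quad\Longrightarrow\quad\Delta(Q,\mathfrak m')\le C_1\omega\ell'. \tag{11}$$
Let $m=\lceil4/\mu^2\rceil$, so that $m\eta\le5\mu\le1$.

If $\ell'\le mr$, then $Q$ contains at most $m$ nodes. By (4) and the definition of $d_k$, each contributes at most $C\eta\ell'$ to $\Delta$. This gives (11).

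If $\ell'>mr$, cut $Q$ into $m$ equal intervals $J$, and put $\ell''=\ell'/m>r$. On each $J$,
$$s_j\ge2\ell''/\mu-r\ge\ell''/\mu,$$
so $J$ is a $(j,\ell'')$-interval. Since $\ell''\ge\eta\ell'$, condition (5) gives a mark of order $o$, with center $x(\min J)$ and radius $\ell''$, whose field differs from $A_{\mathfrak m'}$ by a constant of norm at most $\eta\ell'$. By the induction hypothesis, $\Delta(J,\mathfrak m')\le C\omega\ell''+C\eta\ell'$. Summing over $J$ gives (11).

*Step 2: a partition of $I$.* For each $l\ge0$, cut $\bar I$ into $2^l$ equal closed intervals. In each of them, select the first and the last point at which $s\le\mu\ell2^{-l}$, if there is any. If nothing is selected, then $s>\mu\ell$ on $I$, and (11) completes the proof.

Otherwise let $u_0<\dots<u_\nu$ be all the selected points. Since $s\ge r$, at most $1+\log_2(1/r)$ values of $l$ contribute. Therefore
$$s(u_i)\le\mu\ell,\qquad \nu r\le\sum_is(u_i)\le C\omega\ell. \tag{12}$$

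Put $Q_i=[u_i,u_{i+1}[$ and $\ell_i=\max(|Q_i|,r)$ for $0\le i<\nu$. By (12), $\sum\ell_i\le C\ell$. We claim that $s\ge\mu\ell_i/2$ on $Q_i$.

Indeed, let $u_i<t<u_{i+1}$. If $s(t)>\mu\ell$, the claim is clear. Otherwise take the largest $l$ with $s(t)\le\mu\ell2^{-l}$. Then $t$ lies between two points selected in one interval of level $l$, so $|Q_i|\le\ell2^{-l}<2s(t)/\mu$. Together with $s\ge r$ and continuity, this proves the claim.

Let $Q=[u_0,u_\nu[$. On the parts of $I$ before $u_0$ and from $u_\nu$ onward we have $s\ge\mu\ell$, so (11) applies to them with $\mathfrak m'=\mathfrak m$. It remains to bound $\Delta(Q,\mathfrak m)$, and we may assume $\nu\ge1$.

*Step 3: a selection.* Put $n_i=\sum_{t_k\in Q_i}(r/2-\eta d_k)$, and consider the compact convex sets
$$F_i=\{\xi':\ |\xi'-A_{\mathfrak m}(x(u_i))|\le\eta\ell,\ \ n_i\le\langle\xi',V(Q_i)\rangle+C_1\omega\ell_i\}.$$
Equip $X$ with a norm, and $\{0,\dots,\nu-1\}$ with a metric, by
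$$\|\xi'\|_*=\mu|\xi'|+\sup_{J\subset I}|\langle\xi',V(J)\rangle|,\qquad \delta(i,i')=s(u_i)+s(u_{i'})+\mu|u_i-u_{i'}|\quad(i\ne i'),$$
where $J$ ranges over intervals.

Take at most $N$ indices $i$. Since $\mathfrak m$ has order $o+2$, there are marks $(x(u_i),\ell_i,\xi_i,e_i)$ of order $o+1$ that satisfy (5) and (6). By (11), the right inequality in (9) and $e_i\ge0$, we have $\xi_i\in F_i$. By (6) and Lemma 3.3,
$$\|\xi_i-\xi_{i'}\|_*\le\|x(u_i)-x(u_{i'})\|_*+C\eta(|u_i-u_{i'}|+r)\le C\delta(i,i')\qquad(i\neq i').$$
Theorem 2.3 now gives $\xi_i\in F_i$ for all $i$ simultaneously, with $\|\xi_i-\xi_{i-1}\|_*\le C\delta(i-1,i)$.

*Step 4: summation.* By (12), $\sum_i\delta(i-1,i)\le C\omega\ell$. Summation by parts yields
$$\sum_i\langle\xi_i,V(Q_i)\rangle=\langle\xi_0,V(Q)\rangle+\sum_{i\ge1}\langle\xi_i-\xi_{i-1},V([u_i,u_\nu[)\rangle\le\langle\xi_0,V(Q)\rangle+C\omega\ell .$$
The definition of the $F_i$ then gives
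$$\sum_in_i\le\langle A_{\mathfrak m}(x(u_0)),V(Q)\rangle+C\omega\ell .$$
On the other hand, the left inequality in (9), Lemma 3.3 and (12) give
$$\sum_{t_k\in Q}\langle A_{\mathfrak m}(x^k)-A_{\mathfrak m}(x(u_0)),v^k\rangle\ge e\,\langle x(u_\nu)-x(u_0),V(Q)\rangle\ge-C\mu\ell .$$
These two estimates show that $\Delta(Q,\mathfrak m)\le C\omega\ell$. □

*Proof of Theorem 3.1* Put $\kappa=\varepsilon/8$, and consider an $r$-segment. Cover $[0,t_b]$ by at most $1+t_b/\mu$ disjoint intervals $I$ of length $\mu$, and let $n(I)$ be the number of nodes in $I$. We show that $r\,n(I)\le C\omega\mu$.

If $n(I)\le1$, this follows from $r\le\mu^2$. Otherwise (8) gives $\sum_{t_k\in I}d_k\le\mu$, so $I$ is a $(0,\mu)$-interval. Since $\mathfrak m_0$ has order $2p+1$, condition (5) provides a mark $(x(\min I),\mu,\xi,0)$ of order $2p$ with $|\xi|\le\eta$. Lemma 3.4 gives
$$\tfrac r2\,n(I)\le\eta\mu+C\eta+C\omega\mu\le C\omega\mu .$$

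Summing over $I$, we get $rT\le C\omega(1+t_b)$. By (1), (8) and the Cauchy–Schwarz inequality,
$$t_b\le rT+2\sqrt{2rT/\rho}+2+2\sum_{k=a}^bd_k .$$
Use (2) and $\omega=o(r^{2\kappa})$. For $r$ small, now also in terms of $C_d$, we obtain $rT\le r^{2\kappa}T^\kappa$. Since $1-2\kappa\le(1-\kappa)^2$, this and (1) imply
$$T\le r^{\kappa-1},\qquad\sum_{k=a}^b|x^{k+1}-x^k|\le2\sqrt{rT/\rho}\le2\rho^{-1/2}r^{\kappa/2}. \tag{13}$$

Now let $\varphi_a$ be small, and suppose only that $x^{a-1},\dots,x^b\in\operatorname{int}U$. Group the indices $a\le k\le b$ according to $2^{-l}\varphi_a<\varphi_k\le2^{1-l}\varphi_a$, $l\ge1$. Each nonempty group is a $2^{-l}\varphi_a$-segment. Summing (13) over the groups gives
$$\sum_{k=a}^b|x^{k+1}-x^k|\le C\varphi_a^{\kappa/2},\qquad b-a\le C\varphi_b^{\kappa-1}. \tag{14}$$

By Lemma 3.1(i), we can choose $a$ with $x^{a-1},x^a$ arbitrarily close to $\bar x$ and $\varphi_a$ arbitrarily small. The first bound in (14) then forces $x^{b+1}\in\operatorname{int}U$. By induction, (14) holds for all $b\ge a$. Thus the sequence has finite length and converges to $\bar x$.

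The second bound in (14) gives $\varphi_k=O(k^{-1/(1-\kappa)})$. The first, started at $k$, gives $|x^k-\bar x|\le C\varphi_k^{\kappa/2}$. The stated rates follow. □

### Arbitrary O-minimal Structures

Theorem 2.1 fails in structures that are not polynomially bounded [17]. For these we use a different argument, which still allows both components to be nonsmooth and non-definable.

**Theorem 3.2** *Assume* (A). *Let $q$ be $C^1$ near $U$, with $\nabla q$ being $\alpha$-Hölder on $U$ for some $\alpha>0$. Suppose $g_0=g-q$ and $h_0=h-q$ are definable on $U$ in some o-minimal structure. Then, for any choice of subgradients, $\sum_k|x^{k+1}-x^k|<\infty$ and $\{x^k\}$ converges to the critical point $\bar x$.*

*Proof* We may take $\alpha\in\,]0,1]$ rational. Put $\beta=1-\alpha/2$, so that $\alpha+\beta>1$. We use the values of the primal–dual potential of [5, 6]:
$$c_k=g(x^{k+1})-h(x^k)-\langle y^k,x^{k+1}-x^k\rangle-f(\bar x).$$
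Convexity gives $\varphi_{k+1}\le c_k\le\varphi_k$. Hence, by (1),
$$c_k-c_{k+2}\ge\tfrac\rho2|x^{k+2}-x^{k+1}|^2. \tag{15}$$

*Step 1: a definable model of one iteration.* Fix a large constant $L$. A *state of level* $t\in\,]0,1]$ is a tuple $(x,u,x^+,u^+)$ with $x,x^+\in\operatorname{int}U$, $u\in\partial^Fh_0(x)$, $u^+\in\partial^Fg_0(x^+)$, $|u|,|u^+|\le L$, and
$$|\Phi-t|\le L|x^+-x|^{1+\alpha},\qquad\Phi:=g_0(x^+)-h_0(x)-\langle u,x^+-x\rangle-f(\bar x).$$
The states form a definable family. If $x^k,x^{k+1}\in\operatorname{int}U$ and $c_k\le1$, then
$$\big(x^k,\ y^k-\nabla q(x^k),\ x^{k+1},\ y^k-\nabla q(x^{k+1})\big)$$
is a state of level $c_k$.

For $\eta>0$, let $K_t^0(\eta)$ be the set of $(z,\xi)\in U\times B$ such that
$$\langle u^+-u,\xi\rangle\ge1/\eta-|x^+-x|$$
for every state of level $t$ with $x^+=z$. Let $K_t^{i+1}(\eta)$ be the set of $(z,\xi)\in K_t^i(\eta)$ such that each $z'\in U$ has a $\xi'$ with
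$$(z',\xi')\in K_t^i(\eta),\qquad|\xi'-\xi|\le|z'-z|^\beta .$$
These sets are definable in $(t,\eta)$ and increase with $\eta$.

*Step 2: choice of $\eta$.* Let $\eta(t)>0$ be definable and not integrable. If $w(t)$ is bounded, definable and nonzero, then Lemma 2.1(i), applied to $w/|w|$ and $|w|^{1-\beta}$, gives
$$|\dot w|=o(\eta)\,|w|^\beta. \tag{16}$$
We claim that $(z,\dot z/\eta)\in K_t^i(\eta(t))$ for small $t$, for each $i$ and each definable $z(t)\in U$.

Suppose this fails for $i=0$. Choose a definable violating state with $x^+=z$. Put $w=x^+-x$, and write $\Phi=t+b(t)|w|^{1+\alpha}$ with $b$ bounded and definable. For small $t$ all these functions are $C^1$. The Fréchet subgradient inequalities, used in both directions of time, give
$$\tfrac d{dt}g_0(x^+)=\langle u^+,\dot x^+\rangle,\qquad\tfrac d{dt}h_0(x)=\langle u,\dot x\rangle .$$
Therefore
$$\langle u^+-u,\dot z\rangle=\dot\Phi+\langle\dot u,w\rangle=1+o(\eta)\,|w|,$$
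by Lemma 2.1(i), (16) and $\alpha+\beta>1$. This also holds if $w\equiv0$. It contradicts the choice of the state.

If the claim holds for $i$ and fails for $i+1$, choose a definable witness $z'(t)$. By (16), $\xi'=\dot z'/\eta$ meets the requirements, again a contradiction.

Let $\eta_0(t)=\inf\{\eta:(0,0)\in K_t^N(\eta)\}$. If $\eta_0$ were not integrable, the claim with $z=0$ and $\eta=\min(\eta_0/2,1/t)$ would contradict its definition. So on some $]0,t_0]$ we can fix a definable, continuous, nonincreasing and integrable $\eta>\eta_0$.

Put $\psi(t)=\int_0^t\eta$ and $K^i_t=K^i_t(\eta(t))$. After decreasing $t_0$, Lemma 2.1(ii) gives one function $\chi$ for all the families $K_t^i$, $i\le N$.

*Step 3: a Hölder selection.* Suppose $x^a,\dots,x^{b+1}\in\operatorname{int}U$ and $c_a\le t_0$. For $a\le k\le b$, put
$$\sigma_k=\sum_{i=a}^k|x^{i+1}-x^i|+\chi(c_a)-\chi(c_k),$$
$$F_k=\{\xi\in B:\ \langle\nabla q(x^k)-\nabla q(x^{k+1}),\xi\rangle\ge1/\eta(c_k)-|x^{k+1}-x^k|\}.$$

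Take indices $k_1<\dots<k_m$ with $m\le N$. Since $(0,0)\in K^N_{c_{k_1}}$, there is $\xi_1$ with $(x^{k_1+1},\xi_1)\in K_{c_{k_1}}^{N-1}$. Suppose $(x^{k_i+1},\xi_i)\in K^{N-i}_{c_{k_i}}$ with $i<m$, and put $\sigma=\sigma_{k_{i+1}}-\sigma_{k_i}$. This pair lies within $\sigma$ of a point of $K^{N-i}_{c_{k_{i+1}}}$. By the definition of that set, there is $\xi_{i+1}$ with
$$(x^{k_{i+1}+1},\xi_{i+1})\in K^{N-i-1}_{c_{k_{i+1}}},\qquad|\xi_{i+1}-\xi_i|\le\min\{2,\ \sigma+(2\sigma)^\beta\}\le4\sigma^\beta .$$

The vectors $\xi_i\in F_{k_i}$ form a $4N$-Lipschitz selection for the pseudometric $|\sigma_k-\sigma_l|^\beta$. By Theorem 2.3, there are $\xi^k\in F_k$, for all $a\le k\le b$, with $|\xi^k-\xi^l|\le C|\sigma_k-\sigma_l|^\beta$.

*Step 4: summation.* The vectors $Y^k=\nabla q(x^{k+1})$ satisfy $|Y^k-Y^l|\le C|\sigma_k-\sigma_l|^\alpha$. Since $\alpha+\beta>1$, Young's inequality for Riemann–Stieltjes sums [22] gives
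$$\Big|\sum_{k=i+1}^j\langle\xi^k-\xi^j,\ Y^{k-1}-Y^k\rangle\Big|\le C(\sigma_j-\sigma_i)^{\alpha+\beta}.$$
Group the indices by the integer part of $\sigma_k$. Each group contributes at most $C$ to $\sum_k\langle\xi^k,Y^{k-1}-Y^k\rangle$, and there are at most $1+\sigma_b$ groups. With $\Lambda=\sum_{k=a}^b|x^{k+2}-x^{k+1}|$, the definition of $F_k$ yields
$$\sum_{k=a}^b\frac1{\eta(c_k)}\le C(1+\Lambda).$$

Since $\eta$ is nonincreasing, $\eta(c_k)(c_k-c_{k+2})\le\psi(c_k)-\psi(c_{k+2})$. Together with (15) and the Cauchy–Schwarz inequality, this gives $\Lambda^2\le C(1+\Lambda)\psi(c_a)$. Hence $\Lambda\le C\sqrt{\psi(c_a)}$, with $C$ independent of $a$ and $b$.

Choose $a$ with $x^a,x^{a+1}$ close to $\bar x$ and $c_a$ small. Then $x^{b+2}\in\operatorname{int}U$, and by induction the bound on $\Lambda$ holds for all $b$. □

**Remark 3.2** Suppose that the hypotheses of [1, Theorem 3.4(i)] hold and that $\{x^k\}$ and $\{y^k\}$ are bounded. Then (A) holds, and Theorem 3.2 applies with $q=g$ or $q=h$. The choice $q=0$ gives the case of definable components.

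In both of our theorems, the cluster points of $\{y^k\}$ lie in $\partial g(\bar x)\cap\partial h(\bar x)$. So $\{y^k\}$ converges when this set is a singleton, as it is in [1]. Finally, $\{y^k\}$ is a DCA sequence for $h^*-g^*$, so both theorems have dual versions, corresponding to [1, Theorem 3.4(ii)].

## 4 Application to Bregman Iterations and Sharpness

### 4.1 Bregman Iterations with a Nonsmooth Kernel

Let $f=f_1+f_2$, with $f_1\in C^1(X)$ and $f_2\in\Gamma_0(X)$. Let $\Psi:X\to\mathbb R$ be strongly convex, with $\Psi-f_1$ convex. Starting from $p^0\in\partial\Psi(x^0)$, set
$$x^{k+1}=\operatorname*{argmin}_x\ \{f_2(x)+\Psi(x)+\langle\nabla f_1(x^k)-p^k,x\rangle\}.$$
Take $p^{k+1}\in\partial\Psi(x^{k+1})$ from the optimality condition, so that
$$p^k-\nabla f_1(x^k)-p^{k+1}\in\partial f_2(x^{k+1}).$$
For differentiable $\Psi$ this is the Bregman proximal gradient method [9]. For $f_2=0$ it is the linearized Bregman iteration [11].

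**Corollary 4.1** *Suppose $f$ is subanalytic and $\{x^k\}$ has a cluster point $\bar x$. Then $\{x^k\}$ has finite length and $0\in\partial f(\bar x)$. The rates of Theorem 3.1 hold with $\kappa$ depending only on $f$ and $\bar x$.*

*Proof* The iteration is DCA for $g=f_2+\Psi$ and $h=\Psi-f_1$, with $y^k=p^k-\nabla f_1(x^k)$. Moreover,
$$y^k-y^{k+1}\in\nabla f_1(x^{k+1})+\partial f_2(x^{k+1})=\partial f(x^{k+1}).$$
Apply Corollary 3.1(b) on the ball of radius $1/2$, and note that $\partial f(\bar x)$ is convex. □

The kernel may contain a term $\sum_j2^{-j}|x-a_j|/(1+|a_j|)$, with $\{a_j\}$ dense in $X$. It is then neither differentiable nor definable on any ball.

### 4.2 Sharpness of the Exponent

By Corollary 3.1(a), the bound $\operatorname{diam}\partial h(x^k)\le k^{-1+o(1)}$ suffices for every polynomial $f$. The following example shows that no larger exponent does. Its spiral geometry is that of the classical examples of nonconvergent descent, such as the one in [24]. Here the spiral is placed in the decomposition.

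**Theorem 4.1** *For each even $m\ge4$ there are finite strongly convex functions $g,h$ on $\mathbb R^2$, with $g-h$ a polynomial, and a bounded DCA sequence such that*
$$\operatorname{diam}\partial h(x^k)=O(k^{-1+1/m})$$
*and every point of the unit circle is a cluster point of $\{x^k\}$.*

*Proof* Let $f(x)=A(|x|^2-1)^m$, with $A>0$ so small that $f+|\cdot|^2/8$ is convex. This is possible because $\nabla^2f$ is positive semidefinite outside the unit disk. Let
$$c(t)=(1+e^{-t})(\cos t,\sin t),\qquad t\ge t_0 .$$
We take $t_0$ large; the implied constants below do not depend on it. We have $-(f\circ c)'(t)\asymp e^{-mt}$ and $|\nabla f(c(t))|=O(e^{-(m-1)t})$. For $0<t'-t\le1$,
$$\langle c(t')-c(t),c'(t')\rangle\asymp|c(t')-c(t)|\asymp t'-t .$$

Given $t_k$, the intermediate value theorem provides $t_{k+1}\in\,]t_k,t_k+1[$ with
$$\langle c(t_{k+1})-c(t_k),c'(t_{k+1})\rangle+(f\circ c)'(t_{k+1})=0. \tag{17}$$
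Then $t_{k+1}-t_k\asymp e^{-mt_{k+1}}$, so $e^{mt_{k+1}}-e^{mt_k}$ is bounded below by a positive constant. Hence $e^{-t_k}=O(k^{-1/m})$ and $t_{k+1}-t_k\to0$. The points $x^k=c(t_k)$ therefore cluster at the whole unit circle.

For $k\ge1$, put $w^k=x^{k-1}-x^k-\nabla f(x^k)$. By (17), $w^k\perp c'(t_k)$. Also $|w^k|=O(e^{-(m-1)t_k})$.

A unit normal $\nu$ to the curve at $c(t)$ satisfies
$$|\langle\nu,c(t')-c(t)\rangle|\le Ce^t|c(t')-c(t)|^2\qquad\text{for all }t'\ge t_0 .$$
For $|t'-t|\le1$ this follows from Taylor's formula. Otherwise it follows from $|c(t')-c(t)|\ge|e^{-t'}-e^{-t}|\ge e^{-t}/2$. For large $t_0$ we deduce
$$\langle w^k,x^j-x^k\rangle\le|x^j-x^k|^2/8\qquad(j\ge0,\ k\ge1). \tag{18}$$

Define
$$h(x)=\tfrac12|x|^2+\max\Big\{0,\ \sup_{k\ge1}\big(\langle w^k,x-x^k\rangle-\tfrac14|x-x^k|^2\big)\Big\},\qquad g=f+h .$$
The function $h-|\cdot|^2/4$ is a finite-valued supremum of convex functions. So $h$ and $g$ are strongly convex.

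Each $x^k$ is at positive distance from the set of the other iterates. By (18), the terms of the supremum with index different from $k$ are uniformly negative near $x^k$. Thus $x^0\in\partial h(x^0)$ and
$$\partial h(x^k)=x^k+[0,1]\,w^k\qquad(k\ge1).$$
In particular $x^k\in\partial h(x^k)$, and $x^{k-1}=x^k+w^k+\nabla f(x^k)\in\partial g(x^k)$. So $\{x^k\}$ is a DCA sequence with $y^k=x^k$, and $\operatorname{diam}\partial h(x^k)=|w^k|=O(k^{-1+1/m})$. □

## 5 Conclusions

We assumed strong convexity and a cluster point in $\operatorname{int}\operatorname{dom}h$. For an objective locally definable in a polynomially bounded structure, DCA then converges with nonsmooth, non-tame components under the defect bound (2). Rule (3) secures this bound for every decomposition. For arbitrary subgradients, subdifferentials of diameter $k^{-1+o(1)}$ suffice, and this exponent cannot be raised uniformly in the objective. In any o-minimal structure, convergence holds when the components are definable up to a common term with Hölder gradient.

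Two limitations remain. The exponent $\kappa$ is not explicit, so the rates of [1, Theorem 3.5] are more informative when a component has a Lipschitz gradient. We also do not know whether the Hölder condition in Theorem 3.2 can be dropped in structures that are not polynomially bounded.

## References

1. Le Thi, H.A., Huynh, V.N., Pham Dinh, T.: Convergence analysis of Difference-of-Convex algorithm with subanalytic data. J. Optim. Theory Appl. **179**, 103–126 (2018)
2. Pham Dinh, T., Le Thi, H.A.: Convex analysis approach to DC programming: theory, algorithms and applications. Acta Math. Vietnam. **22**, 289–355 (1997)
3. Bolte, J., Daniilidis, A., Lewis, A.: The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. SIAM J. Optim. **17**, 1205–1223 (2007)
4. Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. **137**, 91–129 (2013)
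5. Liu, T., Pong, T.K., Takeda, A.: A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. Comput. Optim. Appl. **73**, 69–100 (2019)
6. Banert, S., Boţ, R.I.: A general double-proximal gradient algorithm for d.c. programming. Math. Program. **178**, 301–326 (2019)
7. Niu, Y.-S.: On the convergence analysis of DCA. arXiv:2211.10942
8. Le Thi, H.A., Huynh, V.N., Pham Dinh, T.: Finding directional stationary points of DC programs. arXiv:2605.15838
9. Bolte, J., Sabach, S., Teboulle, M., Vaisbourd, Y.: First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. SIAM J. Optim. **28**, 2131–2151 (2018)
10. Chen, H., Fan, J., So, A.M.-C.: A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536
11. Benning, M., Betcke, M.M., Ehrhardt, M.J., Schönlieb, C.-B.: Choose your path wisely: gradient descent in a Bregman distance framework. SIAM J. Imaging Sci. **14**, 814–843 (2021)
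12. Kurdyka, K.: On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier **48**, 769–783 (1998)
13. Lai, L., Song, M.: On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868
14. Fefferman, C., Shvartsman, P.: Sharp finiteness principles for Lipschitz selections. Geom. Funct. Anal. **28**, 1641–1705 (2018). Numbering as in arXiv:1801.00325
15. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. **84**, 497–540 (1996)
16. Parusiński, A.: Lipschitz stratification of subanalytic sets. Ann. Sci. Éc. Norm. Supér. **27**, 661–696 (1994)
17. Nguyen, N., Valette, G.: Lipschitz stratifications in o-minimal structures. Ann. Sci. Éc. Norm. Supér. **49**, 399–421 (2016)
18. Kurdyka, K.: On a subanalytic stratification satisfying a Whitney property with exponent 1. In: Real Algebraic Geometry, Lecture Notes in Math. 1524, pp. 316–322. Springer (1992)
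19. Kurdyka, K., Parusiński, A.: Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. Adv. Stud. Pure Math. **43**, 137–177 (2006)
20. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**, 556–572 (2007)
21. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
22. Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936)
23. Daniilidis, A., Drusvyatskiy, D.: Sweeping by a tame process. Ann. Inst. Fourier **67**, 2201–2223 (2017)
24. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
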